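# Combining Linear and Count-Dependent Objectives in Spanning Tree Problems: a Dichotomy for Disjoint Edge Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We look for a spanning tree which optimizes a linear function combined with a non-linear one of the following kind. The edges are grouped in disjoint classes, the cost of a class is a function of the number of its edges in the tree, and we take the sum, the maximum or the minimum of these costs. For every family of rational-valued cost functions we show that the problem is either polynomial or NP-complete, and we say which. When the sum is minimized, the polynomial case is the one in which every function coincides with its convex envelope except at isolated points. The algorithm for this case is strongly polynomial and extends to matroids represented over a fixed finite field. It also solves the weighted general factor problem in strongly polynomial time, when no degree set has a gap of length two or more.

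## 1 Foreword

Dell'Amico and Maffioli [4] asked which non-linear objectives can be added to the linear cost of a spanning tree without making the problem hard. They answered for fourteen objectives, one at a time. Most of their algorithms guess an edge or a vertex. The exception is the one for the cumulative function, which uses matroid intersection. That function is a sum of convex functions of the numbers of tree edges in certain sets.

Here we answer the question for arbitrary functions of such numbers, when the sets are disjoint. The borderline lies beyond convexity: a convex function may be raised by arbitrary amounts, even to infinity, at any set of non-consecutive points.

Costs which are convex along the even counts and infinite elsewhere can be handled with the weighted linear matroid parity algorithm of Iwata and Kobayashi [8]. The difficulty comes from functions which mix the two parities, such as the requirement that a count lie in {0,2,3,5}.

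Without weights, such requirements were solved by Cornuéjols [3] (see also Sebő [14]) for the degrees of a subgraph, and by Szabó [16] for linear matroids, settling a conjecture of Recski. With weights, Dudycz and Paluch [6] treated the degree problem by a local search in which two vertices at a time may leave their current parity interval. Kobayashi [10] extended their analysis to jump systems, also valuated, which have a strong base orderability property. Graphic matroids do not have this property in general, and the running times in [6, 10] depend on the size of the weights. Shao and Živný [15] gave a strongly polynomial algorithm for some special degree sets. To our knowledge, both the weighted problem for spanning trees and a strongly polynomial algorithm for the whole degree problem were open.

We take from these works the idea of changing two classes at a time. Our main tool, Theorem 4.1, shows that this suffices without any orderability assumption and in the presence of non-linear costs.

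Section 2 defines the problems and states the classification. Sections 3 and 4 prove the structural theorem. Section 5 treats the sum of the class costs and Section 6 the bottleneck functions. An appendix deals with general factors and with matroids given by an oracle.

## 2 Notation, problems and objectives

Let Γ be a finite or infinite family of functions $g:\{0,\dots,k\}\to\mathbb Q$, where $k$ may depend on $g$. We consider the following recognition problems.

*Input:*

- a connected undirected graph $G=(V,E)$ and a weighting $w:E\to W$, with $W\in\{\mathbb N,\mathbb Z\}$;
- disjoint nonempty *classes* $A_1,\dots,A_r\subseteq E$, with $r\ge1$;
- for each class, the table of a function $g_i\in\Gamma$ defined on $\{0,\dots,|A_i|\}$;
- rationals $\tau$ and $0<\lambda<1$.

*Output:* YES if some spanning tree $T$ satisfies
$$\lambda w(T)+(1-\lambda)z(T)\ \ \Delta\ \ \tau;$$
NO, otherwise.

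Here $\Delta\in\{\le,\ge\}$, and $z$ is one of the functions of Table 1.

**Table 1: The non-linear objective functions**

| Objective function | Name |
|---|---|
| $\sum_i g_i(\lvert T\cap A_i\rvert)$ | SUMCOUNT |
| $\max_i g_i(\lvert T\cap A_i\rvert)$ | MAXCOUNT |
| $\min_i g_i(\lvert T\cap A_i\rvert)$ | MINCOUNT |

The classes may be colours, suppliers, or the stars of pairwise non-adjacent vertices. We do not classify overlapping classes, nor non-linear costs which depend on more than the count.

The next definitions allow the value $+\infty$. Let $I$ be the smallest real interval containing the points where $g$ is finite. The *envelope* $\hat g$ is the largest convex function on $I$ which does not exceed $g$ at the integers. An integer $t\in I$ is a *contact* if $g(t)=\hat g(t)$, and a *spike* otherwise. The ends of $I$ are contacts.

We call $g$ *convex* if it has no spike, and *nearly convex* if no two consecutive integers are spikes. Equivalently, $g$ is nearly convex if some convex function on $I$ lies below $g$ and meets it at one at least of any two consecutive integers. Hence adding a finite convex function preserves near convexity.

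A set of integers has a *long gap* if two successive members differ by three or more. We call $g$ *nearly quasiconvex* if no set $\{t:g(t)\le\theta\}$ has a long gap.

**Theorem 2.1** *For every Γ and for both choices of $W$, each problem of Table 2 is solvable in strongly polynomial time if all $g\in\Gamma$ satisfy the stated condition. Otherwise it is NP-complete, already with weights bounded by a constant depending on Γ.*

**Table 2: Conditions for polynomial solvability**

| Name | $\le$ | $\ge$ |
|---|---|---|
| SUMCOUNT | $g$ nearly convex | $-g$ nearly convex |
| MAXCOUNT | $g$ nearly quasiconvex | always polynomial |
| MINCOUNT | always polynomial | $-g$ nearly quasiconvex |

All the problems are in NP. Since all spanning trees have the same size, adding a constant to $w$ reduces $\mathbb Z$ to $\mathbb N$. Changing all signs turns $\ge$ into $\le$ and exchanges MAXCOUNT with MINCOUNT. It is therefore enough to treat $\le$ with weights in $\mathbb Z$, which we do in Theorems 5.1, 5.2, 6.1 and 6.2.

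The hardness proofs start from the following NP-complete problem [7].

EXACT COVER BY 3-SETS (X3C)

*Input:* a finite set and a collection $c_1,\dots,c_s$ of its three-element subsets, whose union is the whole set.

*Output:* YES if some subcollection covers each element exactly once; NO, otherwise.

The algorithms use the following result.

**Theorem 2.2 (Iwata and Kobayashi [8])** *Let the columns of a matrix over a fixed finite field be partitioned into weighted pairs. In strongly polynomial time one can find a column basis which is a union of pairs and has minimum weight, or decide that there is none.*

## 3 Short functions

We consider functions $f:2^E\to\mathbb R\cup\{+\infty\}$ and identify sets with their incidence vectors. A minimizer is always understood to have finite value. For $p\in\mathbb R^E$ we write $f+p$ for the function $f(X)+\sum_{e\in X}p_e$.

We call $f$ *short* if, whenever $f+p$ has exactly two minimizers, they differ in at most two elements. This is the polyhedral notion of a valuated delta-matroid; see [5, 12] for the case of constant parity and [2] for the general one. A linear function restricted to the bases of a matroid is short, because the optimal bases are again the bases of a matroid.

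We prove all the properties that we need. Lemma 3.2 is a valued form of the composition theorem of Bouchet and Cunningham [1].

**Lemma 3.1** *If $f$ is short, any two minimizers of $f+p$ are joined by a sequence of minimizers in which successive sets differ in at most two elements.*

*Proof.* The graph of the convex hull of the minimizers is connected. Each of its edges is the optimal face of the hull for some linear function $q$. For small $\varepsilon>0$, the two ends of that edge are the only minimizers of $f+p+\varepsilon q$. □

**Lemma 3.2** *Shortness is preserved by adding a linear function and by fixing variables. It is also preserved by gluing: if $f(x,y)$ and $h(y,x')$ are short, where $x,y,x'$ are disjoint groups of 0-1 variables, then $\min_y\,[f(x,y)+h(y,x')]$ is short.*

*Proof.* The first claim is immediate, and a variable can be fixed by giving it a large price. A sum of short functions of disjoint groups of variables is short, since its set of minimizers is a product. For gluing it is thus enough to show that, if $f(x,u,v)$ is short and $u,v$ are single variables, then
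$$f'(x)=\min\{f(x,0,0),\,f(x,1,1)\}$$
is short.

Let $x',x''$ be the only minimizers of $f'+p$. Call the four restrictions of $f+p$ obtained by fixing $(u,v)$ its *layers*. If $x'$ and $x''$ attain the minimum of $f'+p$ in the same layer, we are done, since that layer is short.

Otherwise we may assume that $x'$ is the unique minimizer of layer 00 and $x''$ that of layer 11. One of the layers 01, 10 has a finite value, for otherwise $f+p$ would have exactly two minimizers, at distance at least three. Perturb $p$ slightly, so that this layer has a unique minimizer $x^*$ while $x'$ and $x''$ remain the unique minimizers of their layers.

This layer differs from layer 00 in only one of $u,v$. Fix the other variable, and price this one so that the two layers have the same minimum. There are then exactly two minimizers, and they already differ in the priced variable. Hence $x^*$ and $x'$ differ in at most one coordinate. The same holds for $x^*$ and $x''$, and the claim follows. □

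**Lemma 3.3** *If $f$ is short and not identically $+\infty$, then $\varphi(t)=\min\{f(X):|X|=t\}$ is nearly convex.*

*Proof.* Let $a<b$ be successive contacts of $\varphi$, and let $\sigma$ be the slope of the envelope between them. The function $f(X)-\sigma|X|$ has minimizers of sizes $a$ and $b$, and none of intermediate size. By Lemma 3.1, $b-a\le2$. □

In the next lemma a set $R$ of *flags* says which of certain counts are permitted.

**Lemma 3.4** *Let $A$ have $k$ elements and let $g:\{0,\dots,k\}\to\mathbb R$ be nearly convex. Let $S\subseteq\{0,\dots,k\}$ contain all the spikes and no two consecutive integers. Then the following function of $U\subseteq A$ and $R\subseteq S$ is short:*
$$g^S(U,R)=\begin{cases}g(|U|)&\text{if }|U|\notin S\text{ or }|U|\in R,\\ +\infty&\text{otherwise.}\end{cases}$$
*In particular, fixing $R=S$, the function $g(|U|)$ is short.*

*Proof.* Suppose that $(U,R)$ and $(U',R')$ minimize $g^S+p$ and are at distance at least three, with $d=|U'|-|U|\ge0$. We find a third minimizer.

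If $U\not\subseteq U'$, take $e\in U\setminus U'$ and $e'\in U'\setminus U$ and exchange them between the two sets. The sum of the two values is unchanged, so $(U-e+e',R)$ is a third minimizer. Assume from now on that $U\subseteq U'$.

Suppose that some integer $c\notin S$ lies strictly between $|U|$ and $|U'|$, and put $\alpha=(c-|U|)/d$. Form a random point by adding to $U$ a uniformly chosen set of $c-|U|$ elements of $U'\setminus U$, and by taking the flags $R'$ with probability $\alpha$ and $R$ otherwise. Its mean is $(1-\alpha)(U,R)+\alpha(U',R')$. Since $c$ is a contact, its $g^S$-value is
$$\hat g(c)\le(1-\alpha)g(|U|)+\alpha g(|U'|).$$
So some outcome is a minimizer, and it has count $c$.

If there is no such $c$, then $d\le2$, and at most $2-d$ members of $S$ belong to $\{|U|,|U'|\}$. The sets $R,R'$ differ in at least $3-d$ flags, hence in a flag other than $|U|$ and $|U'|$. Switching this flag in both points leaves the sum of the values unchanged and gives a third minimizer. □

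**Lemma 3.5** *Let $U$ and $O$ range over the subsets of two disjoint sets of size $k$, and let $h:\{0,\dots,k\}\to\mathbb R$ be convex. The function equal to $h(|U|)$ if $|U|=|O|$, and to $+\infty$ otherwise, is short.*

*Proof.* Given prices, the best pairs with count $t$ consist of $t$ cheapest elements on each side, and their value is convex in $t$. Suppose there are exactly two minimizers. If they have the same count, they differ by one exchange on one side. Otherwise their counts are consecutive and the cheapest sets are unique, hence nested, so they differ by one element on each side. □

## 4 Adjacent solutions

In this section $f$ is any short function on a set $E$ of $m$ elements, the classes $A_1,\dots,A_r$ partition $E$, and the $g_i$ are finite and nearly convex. We want to minimize
$$F(X)=f(X)+\sum_{i=1}^r g_i(|X\cap A_i|).\tag{1}$$

A *piece* of $g_i$ is either a single spike or a maximal set of contacts of the form $\{a,a+2,\dots,a+2c\}$, with $c\ge0$. The pieces partition $\{0,\dots,|A_i|\}$. Along a piece the increments of $g_i$ are nondecreasing.

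**Theorem 4.1** *If $F+p$ has exactly two minimizers $X$ and $Y$, then $|X\cap A_i|$ and $|Y\cap A_i|$ lie in the same piece of $g_i$ for all but at most two classes.*

*Proof.* We first remove spikes until those left in each class have a single parity. We then use flags to record the counts of that parity.

Write $x_i,y_i$ for the two counts and $\omega=F(X)+p(X)$. To *lower* a spike $s$ of $g_i$ is to replace $g_i(s)$ by $\hat g_i(s)$. This preserves the envelope and near convexity.

The vectors $p$ for which $X,Y$ are the only minimizers form a relatively open subset of a hyperplane. Fix a set $Z\ne X,Y$ and a collection of lowered spikes. The condition that $Z$ then has cost $F(X)+p(X)$ defines a different hyperplane, since three vertices of a cube are never collinear. There are finitely many such conditions, so we may choose $p$ with the following property:

$$\text{whichever spikes are lowered, no set other than } X,Y \text{ has cost exactly }\omega.\tag{2}$$

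We absorb $p$ into $f$.

*Step 1.* We treat the classes in turn. For class $i$ we choose a set $S_i$, consisting of all the even or all the odd integers of $\{0,\dots,|A_i|\}$, and we lower the spikes outside $S_i$. We show that this can be done so that:

(a) $X$ and $Y$ remain the only minimizers, with cost $\omega$;

(b) if $x_i,y_i\notin S_i$, then they lie in the same piece of the original $g_i$.

Let $\psi(t)$ be the least cost of a set with $t$ elements in $A_i$, when $g_i$ is replaced by $\hat g_i$ and the other classes have their current functions. Gluing $f$ to the functions of the other classes gives a short function on $A_i$, by Lemmas 3.2 and 3.4. Lemma 3.3 and the convexity of $\hat g_i$ then show that $\psi$ is nearly convex.

Call $t$ *low* if $\psi(t)\le\omega$. Both $x_i$ and $y_i$ are low. In the rest of this step, "contact" and "spike" refer to $g_i$. Two facts hold.

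- A contact $t$ has $\psi(t)\ge\omega$, and it is low only if $t\in\{x_i,y_i\}$. Indeed, replacing $g_i$ by $\hat g_i$ does not change the cost of sets with this count.
- A low spike $t$ has $\psi(t)<\omega$. If $t\in\{x_i,y_i\}$, this follows from $\hat g_i(t)<g_i(t)$. Otherwise it follows from (2).

We claim that all low spikes have the same parity. Let $s<s'$ be two of them. The envelope $\hat\psi$ is below $\omega$ on the whole of $[s,s']$. Of any two consecutive integers in this interval, one has $\psi=\hat\psi<\omega$ and is therefore a spike. Since two spikes are never consecutive, spikes and contacts alternate from $s$ to $s'$. Thus $s'-s$ is even.

Choose $S_i$ so that it contains all the low spikes. A spike outside $S_i$ has $\psi>\omega$, so lowering these spikes preserves (a).

For (b), let $x_i\le y_i$ be outside $S_i$. They are low, so they are contacts. If they lie in different pieces, there is a spike $s\notin S_i$ with $x_i<s<s+1<y_i$. Since $\hat\psi\le\omega$ on $[x_i,y_i]$, one of $s,s+1$ is low. But $s$ is a spike outside $S_i$, and $s+1$ is a contact different from $x_i$ and $y_i$. This contradiction proves (b).

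*Step 2.* Let $F'$ be the objective at the end of Step 1. The remaining spikes of class $i$ lie in $S_i$, so Lemma 3.4 applies with $S=S_i$. For $Z\subseteq E$, let $R(Z)$ be the set of the pairs $(i,|Z\cap A_i|)$ whose second entry belongs to $S_i$. Gluing $f$ to all the flagged functions shows that
$$K(R)=\min\{F'(Z):R(Z)\subseteq R\}$$
is a short function of the flags.

Give every flag a price $\varepsilon>0$. Change the linear cost of one element in which $X$ and $Y$ differ, by $O(\varepsilon)$, so that $F'(Z)+\varepsilon|R(Z)|$ takes the same value at $X$ and at $Y$. This keeps $f$, and hence $K$, short. For small $\varepsilon$, the sets $X$ and $Y$ are the only minimizers of this expression, by (a).

The minimizers of $K(R)+\varepsilon|R|$ are therefore exactly $R(X)$ and $R(Y)$. These two sets are equal or differ in at most two flags. So, for all but at most two classes, either $x_i=y_i\in S_i$ or both counts are outside $S_i$. By (b), the counts lie in the same piece in either case. □

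A *restricted problem* prescribes one piece for each class and fixes the membership of some elements. It asks for a minimizer of $F$ under these conditions, if there is one. Let $E=\{e_1,\dots,e_m\}$, and let $X^0$ be any set with $f(X^0)<+\infty$.

**Algorithm** *release*

(i) Set $X:=X^0$ and fix every element as in $X^0$.

(ii) For $j=1,\dots,m$: unfix $e_j$; solve the restricted problem for every choice of pieces which differs from that of $X$ in at most two classes; replace $X$ by the best solution found.

**Theorem 4.2** *Algorithm release finds a minimizer of (1) by solving $O(m^3)$ restricted problems.*

*Proof.* There are at most $2m$ pieces in all, so each iteration solves $O(m^2)$ problems. We show by induction that $X$ is optimal among the sets which respect the currently fixed elements. This is clear at the start.

When $e_j$ is unfixed, the admissible sets form two layers, according to the membership of $e_j$. The current $X$ is optimal in its own layer, and it is feasible for one of the restricted problems.

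Suppose that the other layer contains a set of finite cost. A sufficiently small linear perturbation makes $X$ the unique minimizer of its layer, and makes some optimal set $Y$ of the other layer the unique minimizer there. A price on $e_j$ then makes $X$ and $Y$ tie. Fixing elements keeps $f$ short, so Theorem 4.1 applies and $Y$ is feasible for one of the restricted problems. The perturbation is used only in this argument, not in the algorithm. □

## 5 Sum of the class costs

We prove the positive result in a form which also allows nested convex costs inside each class. A family of sets is *laminar* if any two members are disjoint or nested.

**Theorem 5.1** *Let $M$ be a matroid on $E$, given by a matrix over a fixed finite field, and let $w$ be a rational weighting. Let $\mathcal L$ be a laminar family of subsets of $E$, with tables $g_D:\{0,\dots,|D|\}\to\mathbb Q\cup\{+\infty\}$. Assume that $g_D$ is nearly convex for the maximal members of $\mathcal L$ and convex for the others. Then a basis $X$ minimizing*
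$$w(X)+\sum_{D\in\mathcal L}g_D(|X\cap D|)$$
*can be found in strongly polynomial time. In particular this holds for spanning trees.*

*Proof.* Adding singletons of cost zero, we may assume that the maximal members $A_1,\dots,A_r$ partition $E$.

We may also assume that all values are finite. Let $C$ be the sum of all $|w(e)|$ and of the largest finite absolute value in each table, and put $L=2C+1$. Give the infinite spikes the value $L$. Extend each function to the left and to the right of its interval $I$ with slopes $-L$ and $L$. This preserves convexity and near convexity. A basis which had finite cost still costs at most $C$, and every other basis costs more than $C$.

Start from the short function equal to $w$ on the bases and to $+\infty$ elsewhere. Take the non-maximal members $D$ in order of nondecreasing size, and each time replace the current function $f$ by
$$Z\mapsto g_D(|Z\cap D|)+\min\{f(X):X\setminus D=Z\setminus D,\ |X\cap D|=|Z\cap D|\}.\tag{3}$$
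This is a gluing with the function of Lemma 3.5, so the result is short. Rearranging a set inside $D$ does not change its count in any later member or in any class. With the final $f$, our problem is therefore equivalent to minimizing (1), and any basis can serve as $X^0$. By Theorem 4.2, it remains to solve a restricted problem and to recover the corresponding basis.

We build a weighted graph $H$ from the usual gadgets of matching theory. At each stage every element $e$ has a *wire*, which is a vertex of $H$. Initially the wire is $e$ itself.

- For each non-maximal $D$, in the above order, add vertices $b_1,\dots,b_{|D|}$ and then a new wire for each element of $D$. Join $b_j$ to every old wire of $D$ with weight $g_D(j)-g_D(j-1)$, and to every new wire with weight 0.
- For each class, with function $g$ and prescribed piece $\{a,a+2,\dots,a+2c\}$, add $a$ vertices joined with weight 0 to all the current wires of the class. For $j=1,\dots,c$, add two vertices $d_j,d'_j$ joined by an edge of weight 0. Join $d_j$ to all these wires with weight $g(a+2j)-g(a+2j-2)$, and join $d'_j$ to them with weight 0.

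Consider the matchings of $H$ which cover every vertex outside $E$. Call a wire *active* if it is matched to a vertex created after it.

If $t$ old wires of $D$ are active, then $|D|-t$ of the $b_j$ are matched to new wires. So exactly $t$ new wires are active, and they can be any $t$ of them. By convexity the cheapest choice costs $g_D(t)-g_D(0)$. The gadget thus realizes (3), up to a constant.

The gadget of a class accepts exactly the sets of active wires whose size $t$ is in the prescribed piece. Its least cost is $g(t)-g(a)$, because the increments along a piece are nondecreasing. The fixed elements are enforced by large positive or negative weights on the edges which make their final wires active.

We now need a matching of this kind whose covered vertices in $E$ form a basis of $M$, and whose weight plus the $w$-weight of that basis is minimum. Turn each edge of $H$ into a pair of columns, one for each end. The column at an end $e\in E$ is a copy of the column of $e$. The column at any other vertex is a unit vector in a new row belonging to that vertex. The pair has the weight of the edge, plus $w(e)$ if it has an end $e\in E$.

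If this matrix has rank less than $\operatorname{rank}(M)+|V(H)\setminus E|$, there is no such matching. Otherwise the required matchings are exactly the bases which are unions of pairs, and Theorem 2.2 applies. Finally, graphic matroids are represented over the field with two elements. □

The minimization of a linear plus a cumulative function, solved in [4], is a special case. Let $Q(t)$ be the sum of the $t$ smallest penalties, which is a convex function. Up to a constant, the cumulative value of $T$ is a nonnegative combination of the numbers $Q(|T\cap D|)$, where $D$ ranges over the chain of upper level sets of the second weighting.

Convexity cannot simply be dropped for the non-maximal members. Given an instance of three-dimensional matching, represent each triple $(x,y,z)$ by two new edges from a root to $x$ and to $y$. Charge 1 if exactly one of the two is used, and charge $|t-2|$ if $t$ edges are used from the triples containing $z$. A spanning tree of cost zero in this multigraph is then a perfect three-dimensional matching.

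We now turn to hardness. The following construction serves also in Section 6.

**Lemma 5.1** *Fix integers $0\le a<b\le k$ with $b-a\ge3$. From an instance of X3C one can build in polynomial time a graph with $s$ disjoint classes of size $k$ and weights $u(e)\in\{-1,0,1\}$ such that:*

*(i) every spanning tree has $u(T)\ge-s$, and if equality holds all its counts lie in $[a,b]$;*

*(ii) a tree with $u(T)=-s$ and all counts in $\{a,b\}$ exists if and only if there is an exact cover.*

*Proof.* Take a path $\rho_0,\dots,\rho_s$ with edges of weight $-1$, and one vertex for each element. Join $\rho_i$, for $i\ge1$, to the three elements of $c_i$ and to $k-3$ private vertices. These $k$ edges form $A_i$.

Exactly $a$ of the private vertices have no other edge, and the others are also joined to $\rho_0$. For $k-b$ of the latter, the edge in $A_i$ has weight 1. This leaves $b-a-3$ further private vertices, which we call optional. All remaining weights are 0.

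A tree has $u(T)\ge-s$, with equality exactly when it contains the path and no edge of weight 1. In that case every vertex off the path is a leaf. The count of $A_i$ is then $a$ plus the number of elements and optional vertices attached to $\rho_i$. It equals $a$ when none is attached and $b$ when all are. Both claims follow. □

**Theorem 5.2** *If some $g\in\Gamma$ is not nearly convex, then SUMCOUNT with relation $\le$ is NP-complete.*

*Proof.* The function $g$ has successive contacts $a,b$ with $b-a\ge3$. Let $\sigma=P/Q$ be the slope between them, with $P,Q$ integers and $Q\ge1$, and put $\beta=g(a)-\sigma a$. Then $g(t)-\sigma t\ge\beta$ for all $t$. Within $[a,b]$, equality holds exactly at $a$ and $b$.

Use the graph of Lemma 5.1, with function $g$ for every class. Put $w(e)=u(e)-P$ on the edges of the classes and $w(e)=u(e)$ elsewhere, and let $\lambda=1/(Q+1)$. A tree with counts $t_i$ has value
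$$\lambda\Big[u(T)+Q\sum_{i=1}^s\big(g(t_i)-\sigma t_i\big)\Big]\ \ge\ \lambda s(Q\beta-1).$$
Take the right-hand side as $\tau$. By Lemma 5.1 it is attained if and only if there is an exact cover. □

## 6 Bottleneck functions

**Theorem 6.1** *MAXCOUNT with relation $\le$ is solvable in strongly polynomial time if every $g\in\Gamma$ is nearly quasiconvex. Otherwise it is NP-complete.*

*Proof.* Assume the condition and try each value $\theta$ occurring in the tables, skipping it if some set $\{t:g_i(t)\le\theta\}$ is empty. The function equal to 0 on such a set and to $+\infty$ elsewhere is nearly convex. Theorem 5.1 therefore finds a tree of minimum weight among those with $z(T)\le\theta$, if there is one. The best of the trees found is optimal, since one value of $\theta$ is the bottleneck value of an optimal tree.

If some $g$ is not nearly quasiconvex, there are $a,b$ with $b-a\ge3$ such that $g(t)>\theta:=\max\{g(a),g(b)\}$ for all $a<t<b$. Use Lemma 5.1 with function $g$ for every class and $w=Lu$, where $L$ is an integer larger than $\max g-\min g$. Set $\lambda=1/2$ and $\tau=(\theta-Ls)/2$.

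A tree with $u(T)>-s$ misses the target. A tree with $u(T)=-s$ meets it exactly when all its counts are in $\{a,b\}$. So the answer is that of the X3C instance. □

**Theorem 6.2** *MINCOUNT with relation $\le$ is solvable in strongly polynomial time for every Γ.*

*Proof.* For each class $i$ and each count $t$, find a tree of minimum weight with exactly $t$ edges in $A_i$, if there is one. This is a case of Theorem 5.1. When $i$ and $t$ are those which determine the MINCOUNT value of an optimal tree, the tree found is no worse in either objective. □

This completes the proof of Theorem 2.1.

## References

[1] A. Bouchet and W.H. Cunningham, Delta-matroids, jump systems, and bisubmodular polyhedra, *SIAM J. Discrete Math.* 8 (1995) 17–32.

[2] N. Cheung, T. Chin, G. Liu and C. Vinzant, Valuated delta matroids and principal minors of Hermitian matrices, preprint (2025).

[3] G. Cornuéjols, General factors of graphs, *J. Combin. Theory Ser. B* 45 (1988) 185–198.

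[4] M. Dell'Amico and F. Maffioli, Combining linear and non-linear objectives in spanning tree problems, Working paper 186, Dipartimento di Economia Politica, Università di Modena (1997).

[5] A.W.M. Dress and W. Wenzel, A greedy-algorithm characterization of valuated Δ-matroids, *Appl. Math. Lett.* 4 (1991) 55–58.

[6] S. Dudycz and K. Paluch, Optimal general matchings, *Proc. WG* (2018); arXiv:1706.07418.

[7] M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman, San Francisco (1979).

[8] S. Iwata and Y. Kobayashi, A weighted linear matroid parity algorithm, *SIAM J. Comput.* 51 (2022).

[9] P.M. Jensen and B. Korte, Complexity of matroid property algorithms, *SIAM J. Comput.* 11 (1982) 184–190.

[10] Y. Kobayashi, Optimal general factor problem and jump system intersection, *Proc. IPCO* (2023); arXiv:2209.00779.

[11] L. Lovász, The matroid matching problem, in: *Algebraic Methods in Graph Theory*, North-Holland (1981) 495–517.

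[12] K. Murota, Characterizing a valuated delta-matroid as a family of delta-matroids, *J. Oper. Res. Soc. Japan* 40 (1997) 565–578.

[13] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin (2003).

[14] A. Sebő, General antifactors of graphs, *J. Combin. Theory Ser. B* 58 (1993) 174–184.

[15] S. Shao and S. Živný, A strongly polynomial-time algorithm for weighted general factors with three feasible degrees, *Proc. ISAAC* (2023).

[16] J. Szabó, Matroid parity and jump systems: a solution to a conjecture of Recski, *SIAM J. Discrete Math.* 22 (2008) 854–860.

## Appendix

Section 4 does not depend on spanning trees. We first apply it to the degrees of an arbitrary subgraph.

**Theorem A.1** *Let $G=(V,E)$ have rational edge weights $w$, and let each vertex $v$ have a nearly convex function $g_v:\{0,\dots,\deg v\}\to\mathbb Q\cup\{+\infty\}$. A set $J\subseteq E$ minimizing $w(J)+\sum_v g_v(\deg_J v)$ can be found in strongly polynomial time, by $O(|E|^3)$ computations of a minimum weight perfect matching.*

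*Proof.* Make the functions finite as in Theorem 5.1. Take the half-edges as ground set, with one class for each non-isolated vertex. For an edge $e$, consider the function of its two halves which is 0 if neither is chosen, $w(e)$ if both are, and $+\infty$ otherwise. Any function of two variables is short, so the sum $f$ of these functions is short. Apply Theorem 4.2 with $X^0=\emptyset$.

For a restricted problem, build the graph $H$ of Theorem 5.1, and join the two halves of each $e$ by an edge of weight $-w(e)$. In a perfect matching, this edge is used exactly when $e\notin J$. Up to a constant, a minimum weight perfect matching therefore gives the optimum of the restricted problem. Such a matching can be found in strongly polynomial time [13]. □

If each $g_v$ is 0 on a set without long gaps and $+\infty$ elsewhere, this is the weighted general factor problem of [6, 10, 15].

Finally we show that the representation of the matroid in Theorem 5.1 is needed. Without it, the borderline is convexity itself.

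**Theorem A.2** *Consider the minimization of a linear function plus SUMCOUNT over the bases of a matroid given by an independence oracle. If every $g\in\Gamma$ is convex, the problem is solvable in polynomial time. Otherwise no deterministic algorithm solves it with polynomially many oracle calls.*

*Proof.* In the convex case we adapt the construction used in [4] for the cumulative function. Replace each $e\in A_i$ by $|A_i|$ parallel copies, and give the $j$-th copy the weight $w(e)+g_i(j)-g_i(j-1)$. Allow at most one $j$-th copy from each class. By convexity, $t$ elements of $A_i$ are best given the indices $1,\dots,t$. The problem is thus a weighted matroid intersection problem [13].

Otherwise some $g$, defined on $\{0,\dots,k\}$, has successive contacts $a,b$ with $b-a\ge2$. Define $\sigma$ and $\beta$ as in Theorem 5.2, and take a matroid whose ground set is partitioned into $s$ pairs. Extend each pair to a class of size $k$ by adding $a$ coloops, $k-b$ loops, and $b-a-2$ optional elements. Each optional element forms a rank-one direct summand with a new parallel element lying in no class. Give weight $-\sigma$ to the elements of the classes and 0 to the others.

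All counts of a basis lie in $[a,b]$. Its cost is at least $s\beta$, with equality exactly when all counts are in $\{a,b\}$. Hence the optimum is $s\beta$ if and only if the given matroid has a basis which is a union of pairs. This cannot be decided with polynomially many oracle calls [9, 11]. □
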